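\documentclass[prx,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Sample-Optimal Measurement of Long-Range Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlated dephasing of $n$ qubits is described by a positive semidefinite matrix $C$. Seif, Hafezi and Liu showed that if at most $s$ pairs of qubits are correlated, then $C$ can be learned to relative Frobenius error $\delta$ from $O(\max(n,s)^2\log^4(n)/\delta^2)$ experiments on GHZ states. We determine the optimal number of experiments up to a universal constant factor, for all $n$, $s$ and small $\delta$. After a coarse calibration of the single-qubit rates, it is
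\[
\Theta\Bigl(\frac{s}{\delta^2}\log\Bigl(1+\frac ds\Bigr)\Bigr),\qquad d=\min\Bigl\{n,\frac{\sqrt s}{\delta^2}\Bigr\}.
\]
At fixed accuracy this is $\Theta(\sqrt s)$, whatever the number of qubits.

The upper bound uses product states, single-qubit pulses, $O(\log n)$ measurement settings and polynomial-time postprocessing. The lower bound holds for adaptive experiments with arbitrary entangled states, ancillas and measurements. The main ingredient is a reconstruction method that uses the positivity of $C$: correlations among slowly dephasing qubits are learned first, and they confine the remaining correlations to a subspace of low dimension.
\end{abstract}

\maketitle

\section{Introduction}

Qubits that share an environment can suffer correlated errors even when they are far apart. Locating these errors is a basic step in calibrating a quantum processor, and the number of experiments it takes determines how large a processor can be characterized. A standard model is the master equation
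\begin{equation}\label{eq:master}
\frac{d\rho}{dt}=\mathcal L(\rho)=\sum_{j,k=1}^n c_{jk}\Bigl(Z_k\rho Z_j-\tfrac12\{Z_jZ_k,\rho\}\Bigr),
\end{equation}
where $C=(c_{jk})\neq0$ is real and positive semidefinite. Let $C'$ be its off-diagonal part. We call $C$ \emph{$s$-sparse} if it has at most $s$ nonzero entries above the diagonal, in unknown positions. Here $1\le s\le n(n-1)/2$.

Seif, Hafezi and Liu \cite{SHL} studied the task of finding estimates $\widehat C'$ and $\mathbf g$ such that
\begin{equation}\label{eq:goal}
\norm{\widehat C'-C'}_F\le\delta\norm C_F,\qquad \norm{\mathbf g-\diag(C)}_2\le\delta\norm{\diag(C)}_2 .
\end{equation}
They applied compressed sensing to the decay rates of random GHZ states. Their best bound is $O(\max(n,s)^2\log^4(n)/\delta^2)$ samples, where a sample is one preparation, evolution and measurement. They asked whether unentangled states could do comparably well.

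In this paper we find the optimal sample complexity of this task. Define
\begin{equation}\label{eq:Psi}
d=\min\Bigl\{n,\frac{\sqrt s}{\delta^2}\Bigr\},\qquad \Psi=\frac{s}{\delta^2}\ln\Bigl(1+\frac ds\Bigr).
\end{equation}
We prove that $O(\Psi)$ samples suffice with product states (Theorem~\ref{thm:upper}), and that $\Omega(\Psi)$ are necessary even with entanglement and adaptivity (Theorem~\ref{thm:lower}). We always have
\[
\Psi\le\min\{n/\delta^2,\ \sqrt s/\delta^4\},
\]
with equality up to constants when $s\ge\min\{n,\delta^{-4}\}$. Table~\ref{tab} compares this with earlier bounds.

Two conventions should be stated at the outset. First, as in Ref.~\cite{SHL}, we do not count the preliminary trials that locate the single-qubit rates within a constant factor. Formally, the learner knows $s$, $\delta$ and a vector $\boldsymbol\gamma$ with
\begin{equation}\label{eq:cal}
c_{jj}\le\gamma_j\ \text{ for all }j,\qquad \norm{\boldsymbol\gamma}_2\le5\norm{\diag(C)}_2 .
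\end{equation}
Section~\ref{sec:times} obtains such a vector at a polylogarithmic cost, independent of $s$ and $\delta$. Second, different qubits may have different Ramsey times within one sample. If they must all evolve for the same time, our upper bound grows by at most a factor $O(\log n)$. The lower bound covers both cases.

\begin{table}[h]
\begin{tabular}{|l|c|c|c|}
\hline
Method & Probe states & Settings & Samples\\
\hline\hline
Pairwise spectroscopy \cite{SHL} & Bell & $O(n^2)$ & $O(n^3/\delta^2)$\\
Compressed sensing \cite{SHL} & GHZ & $n+O(s\log^4n)$ & $O(\max(n,s)^2\log^4(n)/\delta^2)$\\
\hline
Theorem~\ref{thm:two} & product & $2$ & $O(s\log(1+n/s)/\delta^2)$\\
Theorem~\ref{thm:upper} & product & $O(\log n)$ & $O(s\log(1+d/s)/\delta^2)$\\
Theorem~\ref{thm:lower} & any & any & $\Omega(s\log(1+d/s)/\delta^2)$\\
\hline
\end{tabular}
\caption{Resources needed to achieve \eqref{eq:goal} with constant probability, in the worst case over $s$-sparse matrices.}
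\label{tab}
\end{table}

The form of $d$ has a simple explanation. Take $a$ fast qubits with rate $a^{-1/2}$ and $b$ slow qubits with rate $b^{-1/2}$, and correlate all $s=ab$ fast--slow pairs. A pair gives a signal only while its fast qubit is coherent. So $N$ samples leave a variance of order $1/(aN)$ in each coefficient, and a total squared error of order $b/N$. On the other hand, positivity limits the squared Frobenius norm of the fast--slow block to $\sqrt{a/b}$. The block can therefore be ignored once $b$ exceeds $\sqrt s/\delta^2$.

The difficulty for the upper bound is that the slow qubits may be correlated among themselves. They can then support a large fast--slow block for much larger $b$. We handle this by learning the slow block first and projecting the remaining data onto its leading eigenvectors. This step is applied recursively over the scales of the dephasing rates.

It is useful to compare with recent work on learning general Lindbladians. Arad et al.\ \cite{Arad} learn every coefficient of a local Lindbladian with bounded-degree dissipator to error $\epsilon$, using $\widetilde O(\Lambda^2/\epsilon^2)$ experiments, where $\Lambda$ is the local strength. Lewis, Tang and Wright \cite{LTW} and M\"obus et al.\ \cite{Mobus} give related bounds that depend on the interaction degree. Chen and Yu \cite{ChenYu} obtain $\widetilde O(\Lambda^2/\epsilon^2)$ for arbitrary Lindbladians, with $\Lambda$ the global strength; see also Ref.~\cite{Ivashkov}.

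To deduce \eqref{eq:goal} from such an entrywise guarantee, one takes $\epsilon\sim\delta\norm C_F/\sqrt s$ and thresholds. Since $\Lambda\gtrsim\max_jc_{jj}$, which can be of order $\norm C_F$, the resulting worst-case bound is no better than $s/\delta^2$. Our bound is polynomially smaller for large $s$, and it stays bounded as $n\to\infty$. The lower bounds in Refs.~\cite{Arad,LTW,ChenYu} concern the estimation of one coefficient, and do not give the dependence on $s$ found here.

Several of our ingredients are known. Correlations between single-qubit readouts are an established probe of correlated noise \cite{Szankowski,Rovny,Gulacsi,Rojas}, and Ref.~\cite{Rojas} allows unequal evolution times. We also use soft thresholding \cite{DJ}, thresholded covariance estimation with unequal variances \cite{BL,CaiLiu}, and the median of means \cite{NY}. The lower bound changes one entry at a time, in the manner of Assouad's lemma \cite{Tsybakov}. The new parts are the rate \eqref{eq:Psi}, the recursive use of positivity that attains it, and the matching hard instances. Entanglement does help in other tasks involving correlated noise \cite{Wang,Brady}. Our result shows that for the task \eqref{eq:goal} it improves the worst-case sample complexity by at most a constant factor.

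\subsection{Notation}

We write $\norm\cdot$ for the operator norm, $\norm\cdot_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. We abbreviate $c_j=c_{jj}$ and $x_+=\max(x,0)$. The relation $x\lesssim y$ means $x\le Ky$ for a universal constant $K$.

\section{Ramsey Spectroscopy with Product States}

\subsection{Dephasing as a Random Phase}\label{sec:model}

For a positive semidefinite matrix $\Sigma$, let
\[
\mathcal E_\Sigma(\rho)=\EE\,U_\theta\rho U_\theta^\dagger,\qquad U_\theta=e^{-i\sum_j\theta_jZ_j/2},\qquad\theta\sim N(0,\Sigma).
\]
Then $\mathcal E_{\Sigma+\Sigma'}=\mathcal E_\Sigma\circ\mathcal E_{\Sigma'}$. We also have $e^{t\mathcal L}=\mathcal E_{4tC}$, because both maps multiply the matrix element between $Z$-eigenstates $\alpha,\beta\in\{\pm1\}^n$ by $\exp(-\frac t2(\alpha-\beta)^TC(\alpha-\beta))$. Phases accumulated in disjoint time intervals are independent. So if qubit $j$ collects phase during an interval $I_j$, the channel is $\mathcal E_\Sigma$ with
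\begin{equation}\label{eq:windows}
\Sigma_{jk}=4\abs{I_j\cap I_k}\,c_{jk}.
\end{equation}

In general, a \emph{sample} consists of a choice of intervals, the preparation of any state of the qubits and an ancilla, one application of this channel, and any measurement. All choices may depend on earlier outcomes. The experiments of Ref.~\cite{SHL} have $I_j=[0,t]$ for all $j$.

Our protocol uses the state $\ket+^{\otimes n}$, intervals $I_j=[0,t_j]$, and a measurement of all $X_j$ or of all $Y_j$. It is realized by applying the closing Ramsey pulse to qubit $j$ at time $t_j$. That pulse maps the desired observable to $Z_j$, which later dephasing does not affect.

\subsection{Measuring Pair Correlations}

We first put $\boldsymbol\gamma$ in a convenient form. Round each $\gamma_j$ up to the nearest number $2^i\norm{\boldsymbol\gamma}_2/\sqrt n$ with $i\in\{0,1,\dots\}$. This increases $\norm{\boldsymbol\gamma}_2$ by at most a factor $\sqrt5$ and leaves $O(\log n)$ distinct values. Then order the qubits and choose the unit of time so that
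\begin{equation}\label{eq:norm}
\gamma_1\ge\dots\ge\gamma_n>0,\qquad\norm{\boldsymbol\gamma}_2=1,\qquad\text{and hence}\quad c_j\le\gamma_j\le j^{-1/2}.
\end{equation}
Put $F=\max(1,\norm C_F)$.

Choose weights $\omega_1\ge\dots\ge\omega_n$ with $\omega_j\ge\gamma_j$, and set $t_j=1/(4\omega_j)$. Then $\Sigma_{jk}=c_{jk}/\omega_j$ for $j\le k$. Given $\theta$, the outcomes $X_j\in\{\pm1\}$ are independent with means $\cos\theta_j$. Likewise the outcomes $Y_j$ are independent with means $\sin\theta_j$. Averaging over $\theta$ gives, for $j<k$,
\begin{equation}\label{eq:h}
\EE X_j=\lambda_j:=e^{-c_j/(2\omega_j)},\qquad h_{jk}:=\omega_j\EE[Y_jY_k]=\omega_j\lambda_j\lambda_k\sinh(c_{jk}/\omega_j).
\end{equation}

We will need to know how close $h_{jk}$ is to a linear function of $c_{jk}$. Let $x=c_{jk}/\omega_j$ and $z=c_k/\omega_k$. Positivity gives $x^2\le c_jc_k/\omega_j^2\le z$. Hence $1\le\sinh(x)/x\le e^{x^2/6}\le e^{z/2}$, and
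\begin{equation}\label{eq:lin}
h_{jk}=\lambda_j(1-y_{jk})\,c_{jk}\quad\text{with}\quad0\le y_{jk}\le\frac{c_k}{2\omega_k}.
\end{equation}
In particular $\abs{h_{jk}}\le\abs{c_{jk}}$.

\subsection{Estimating the Diagonal}

Take $N_0$ samples with $\omega_j=\gamma_j$, measuring all $X_j$. Clip the empirical mean of $X_j$ to $[e^{-1/2},1]$, call the result $\bar X_j$, and set $g_j=-2\gamma_j\ln\bar X_j\in[0,\gamma_j]$. The logarithm is $\sqrt e$-Lipschitz on this interval, so
\begin{equation}\label{eq:diag}
\EE(g_j-c_j)^2\le4e\gamma_j^2/N_0 .
\end{equation}

Now let $\hat h_{jk}$ be any estimate of $h_{jk}$, for any admissible weights. We invert \eqref{eq:h} by setting
\begin{equation}\label{eq:invert}
\hat c_{jk}=\omega_j\arcsinh\frac{\hat h_{jk}}{\omega_j\hat\lambda_j\hat\lambda_k},\qquad\hat\lambda_j=e^{-g_j/(2\omega_j)}.
\end{equation}
Since $\arcsinh$ is $1$-Lipschitz and $\hat\lambda_j,\lambda_j\ge e^{-1/2}$,
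\[
\abs{\hat c_{jk}-c_{jk}}\le e\abs{\hat h_{jk}-h_{jk}}+\frac e2\abs{c_{jk}}\Bigl(\frac{\abs{g_j-c_j}}{\omega_j}+\frac{\abs{g_k-c_k}}{\omega_k}\Bigr).
\]
Therefore, with no independence assumption,
\begin{equation}\label{eq:inverr}
\EE(\hat c_{jk}-c_{jk})^2\lesssim\EE(\hat h_{jk}-h_{jk})^2+c_{jk}^2/N_0 .
\end{equation}

\section{Learning Sparse Correlations via Positivity}\label{sec:method}

\subsection{Reconstructing One Layer}\label{sec:layer}

A \emph{layer} is a set $R$ of rows of $C$. We estimate its entries $c_{jk}$ with $j\in R$ and $k>j$. The parameters are integers $a\le r$ with $R\subseteq\{1,\dots,a\}$, an odd integer $q\ge3$, a group size $G$, and a threshold $\tau\ge0$.

Let $L=\{k:r<k\le n\}$ be the set of \emph{slow} qubits, which may be empty. Let $M$ be the block of $C$ on $L$, and let $M'$ be its off-diagonal part. We assume that a symmetric estimate $\widehat M$ of $M'$ is available from other data. The procedure is as follows.
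\begin{enumerate}
\item Let $P$ be the projector onto the span of $\min(r,\abs L)$ orthonormal eigenvectors of $\widehat M$ with the largest eigenvalues. Let $Q=I_L-P$. Let $\Pi$ act as the identity on the coordinates $k\le r$ and as $P$ on $L$.
\item Take $qG$ fresh samples with $\omega_k=\max(\gamma_k,a^{-1/2})$, measuring all $Y_k$. Split them into $q$ groups of size $G$.
\item For $j\in R$ and $k>j$, average $\omega_jY_j(\Pi Y)_k$ within each group. Let $z_{jk}$ be the median of the $q$ averages.
\item Set $\hat h_{jk}=S_\tau(z_{jk})$, where $S_\tau(z)=\operatorname{sign}(z)(\abs z-\tau)_+$. Obtain $\hat c_{jk}$ from \eqref{eq:invert}.
\end{enumerate}

\subsection{Setting the Parameters}\label{sec:params}

We may assume that $\delta$ is a power of $1/2$ below a small universal constant, since decreasing $\delta$ by a constant factor changes $\Psi$ by a constant factor. For $\ell=0,1,\dots$, define
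\begin{gather*}
a_\ell=2^\ell\lceil s/d\rceil,\qquad r_\ell=16^\ell a_0/\delta^4,\qquad\epsilon_\ell=2^{-\ell/2}\delta^2,\\
\bar G_\ell=\frac{s}{a_\ell\epsilon_\ell}=2^{-\ell/2}\frac{s}{a_0\delta^2},\qquad G_\ell=\lceil\bar G_\ell\rceil,\qquad\tau_\ell^2=\frac{96\epsilon_\ell}{s}.
\end{gather*}
Let $q_\ell$ be the least odd integer that is at least $3+5\ell+2\log_2(1+d/s)$. The layers are
\[
R_0=\{j\le n:j\le a_0\},\qquad R_\ell=\{j\le n:a_{\ell-1}<j\le a_\ell\}\quad(\ell\ge1).
\]

We first estimate the diagonal with $N_0=G_0$. We then process the nonempty layers in \emph{decreasing} order of $\ell$. If $\bar G_\ell<1$, we take no samples and set the estimates in that layer to zero. Otherwise we run the procedure of Section~\ref{sec:layer}, with $\widehat M$ formed from the entries already estimated. This is possible because
\begin{equation}\label{eq:star}
r_\ell=a_{\ell^*},\qquad\ell^*=4\ell+4\log_2(1/\delta)>\ell .
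\end{equation}
The output is the symmetric matrix $\widehat C'$ with entries $\hat c_{jk}$ and zero diagonal. Only the postprocessing is sequential: all settings are fixed in advance by $\boldsymbol\gamma$, $s$ and $\delta$.

\section{Recovery Guarantees}

\subsection{Error of a Single Layer}

For one layer, put
\[
\phi=\sqrt{a/r},\qquad\Delta=\norm{\widehat M-M'}_F,\qquad u=\Delta+\phi F,
\]
with $u=0$ if $L$ is empty. Let $\mathbf b_j=(c_{jk})_{k\in L}$. The following bound is proved in Appendix~\ref{app:row}.

\begin{lemma}\label{lem:row}
Fix $j\le a$ and $\widehat M$. Suppose that the weights $\omega_j\ge\dots\ge\omega_n$ satisfy $\omega_k\ge\max(\gamma_k,a^{-1/2})$ and are constant on $L$. Then
\[
\EE\sum_{k>j}(\hat h_{jk}-h_{jk})^2\lesssim\sum_{k>j}\min(c_{jk}^2,\tau^2)+\norm{Q\mathbf b_j}_2^2+\phi^2\norm{\mathbf b_j}_2^2+\frac{\omega_j^2}{G}\bigl[\vartheta\min(n,r)F+au^2\bigr].
\]
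This always holds with $\vartheta=1$. It holds with $\vartheta=2^{-q}$ if $\tau^2\ge48\omega_j^2/G$.
\end{lemma}

The weights in step 2 satisfy these hypotheses, by \eqref{eq:norm}. The term $\norm{Q\mathbf b_j}_2^2$ is the part of the signal that the projection discards. Positivity shows that it is small.

\begin{lemma}\label{lem:psd}
We have $\sum_{j\in R}\norm{Q\mathbf b_j}_2^2\le2Fu$.
\end{lemma}

\begin{proof}
Let $A$ be the block of $C$ on $R$, and let $B$ be the block with rows $\mathbf b_j^T$. Then
\[
\begin{pmatrix}A&BQ\\QB^T&QMQ\end{pmatrix}\succeq0,
\]
so $BQ=A^{1/2}W(QMQ)^{1/2}$ for some $W$ with $\norm W\le1$ \cite[Prop.~1.3.2]{Bhatia}.

The diagonal entries of $M$ are at most $r^{-1/2}$. The eigenvalues of $\widehat M$ on the range of $Q$ are at most $\norm{\widehat M}_F/\sqrt r\le(F+\Delta)/\sqrt r$. Hence
\[
QMQ\preceq\zeta I+Q(M'-\widehat M)Q,\qquad\zeta=(2F+\Delta)/\sqrt r .
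\]
The matrix $W^TAW$ is positive semidefinite, with trace at most $\Tr A\le\sqrt a$ and Frobenius norm at most $F$. It follows that
\[
\norm{BQ}_F^2=\Tr(W^TAW\,QMQ)\le\zeta\sqrt a+F\Delta=2\phi F+\phi\Delta+F\Delta\le2Fu.\qedhere
\]
\end{proof}

We now sum Lemma~\ref{lem:row} over $j\in R$, using $\sum_{j\le a}\omega_j^2\le2$ and $\phi^2\sum_j\norm{\mathbf b_j}_2^2\le Fu$. Averaging over $\widehat M$ and applying \eqref{eq:inverr} gives
\begin{equation}\label{eq:layer}
\EE\sum_{j\in R,\,k>j}(\hat c_{jk}-c_{jk})^2\lesssim\sum_{j\in R,\,k>j}\Bigl[\min(c_{jk}^2,\tau^2)+\frac{c_{jk}^2}{N_0}\Bigr]+F\EE u+\frac{\vartheta\min(n,r)F+a\EE u^2}{G}.
\end{equation}
Here we may take $\vartheta=2^{-q}$ if the threshold condition holds for every row in $R$.

\subsection{Sample-Optimal Recovery Guarantee}

\begin{theorem}\label{thm:upper}
The method of Section~\ref{sec:method} uses $O(\Psi)$ samples, $O(\log\min\{n,s/\delta\})$ settings, and time polynomial in $n$ and $1/\delta$. For every $s$-sparse $C\succeq0$ with $c_j\le\gamma_j$,
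\[
\EE\norm{\widehat C'-C'}_F^2\lesssim\delta^2\max(\norm{\boldsymbol\gamma}_2,\norm C_F)^2,\qquad\EE\norm{\mathbf g-\diag(C)}_2^2\lesssim\delta^2\norm{\boldsymbol\gamma}_2^2 .
\]
In particular, under \eqref{eq:cal}, $O(\Psi)$ samples suffice to achieve \eqref{eq:goal} with probability at least $0.99$.
\end{theorem}

\begin{proof}
Since $d\ge\sqrt s$, we have $a_0\le s$ and $a_0\le2\sqrt s$. Thus $N_0\ge\bar G_0\ge\delta^{-2}$, and the bound on $\mathbf g$ follows from \eqref{eq:diag}.

\emph{Resources.} A layer is measured only if it is nonempty and $\bar G_\ell\ge1$. This bounds the number of settings. For a measured layer $G_\ell\le2\bar G_\ell$, so the number of samples is at most
\[
2\bar G_0\Bigl(1+\sum_{\ell\ge0}q_\ell2^{-\ell/2}\Bigr)\lesssim\frac{\min(s,d)}{\delta^2}\bigl(1+\ln(1+d/s)\bigr)\lesssim\Psi .
\]
The postprocessing consists of averages, medians and one eigendecomposition per layer.

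\emph{Accuracy.} Let $E_\ell$ be the left side of \eqref{eq:layer} for $R=R_\ell$. We show by downward induction that
\begin{equation}\label{eq:ind}
E_\ell\le K\epsilon_\ell F^2
\end{equation}
for a universal constant $K\ge2$. This is trivial for empty layers, which include all large $\ell$.

If $\ell\ge1$ and $j\in R_\ell$, then $c_{jk}^2\le\gamma_j^2\le2/a_\ell$ for all $k>j$. By sparsity,
\begin{equation}\label{eq:mass}
\sum_{j\in R_\ell,\,k>j}c_{jk}^2\le2s/a_\ell=2\bar G_\ell\epsilon_\ell .
\end{equation}
This proves \eqref{eq:ind} for layers with $\bar G_\ell<1$. For a measured layer we bound the terms of \eqref{eq:layer} in turn.

(i) By sparsity, $\sum\min(c_{jk}^2,\tau_\ell^2)\le s\tau_\ell^2=96\epsilon_\ell$.

(ii) The term $\sum c_{jk}^2/N_0$ is at most $\epsilon_0F^2$ for $\ell=0$. It is at most $2\epsilon_\ell$ for $\ell\ge1$, by \eqref{eq:mass}.

(iii) We have $\min(n,r_0)\le a_0d^2/s$. Indeed, if $d=n$ this follows from $a_0\ge s/n$, and otherwise $r_0=a_0d^2/s$. Hence
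\[
\frac{\min(n,r_\ell)}{G_\ell}\le16^\ell\,\frac{a_0d^2}{s}\cdot\frac{2^\ell a_0\epsilon_\ell}{s}\le32^\ell(1+d/s)^2\epsilon_\ell .
\]
Suppose that $\ell\ge1$ or $a_0=1$. Then $\omega_j^2\le2/a_\ell$ on $R_\ell$, so $48\omega_j^2/G_\ell\le\tau_\ell^2$. We may take $\vartheta=2^{-q_\ell}$, which cancels the factor $32^\ell(1+d/s)^2$. In the remaining case, $\ell=0$ and $d<s$, that factor is at most $4$. In both cases $\vartheta\min(n,r_\ell)F/G_\ell\le4\epsilon_\ell F^2$.

(iv) By \eqref{eq:star}, the entries of $\widehat M$ come from layers $\ell'>\ell^*$. The induction hypothesis gives
\[
\EE\Delta^2=2\sum_{\ell'>\ell^*}E_{\ell'}\le5K\epsilon_{\ell^*}F^2=5K\,4^{-\ell}\delta^4F^2 .
\]
Also $\phi^2=8^{-\ell}\delta^4$. So $\EE u^2\le12K\,4^{-\ell}\delta^4F^2$, and $F\EE u\le\sqrt{12K}\,\epsilon_\ell F^2$. Finally $a_\ell/G_\ell\le a_\ell^2\epsilon_\ell/s\le4\cdot4^\ell\epsilon_\ell$, and therefore $a_\ell\EE u^2/G_\ell\le48K\delta^4\epsilon_\ell F^2$.

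Together these give
\[
E_\ell\le K_1\bigl(1+\sqrt K+K\delta^4\bigr)\epsilon_\ell F^2,
\]
where $K_1\ge1$ is universal and independent of $K$. Choose $K=16K_1^2$, and take $\delta$ small enough that $K_1\delta^4\le1/2$. Then \eqref{eq:ind} follows.

Summing over layers gives $\EE\norm{\widehat C'-C'}_F^2=2\sum_\ell E_\ell\lesssim\delta^2F^2$. The last statement of the theorem follows from Markov's inequality, after dividing $\delta$ by a constant.
\end{proof}

\subsection{Recovery from Two Settings}

A single layer already gives a useful bound, which also covers the approximately sparse matrices considered in Ref.~\cite{SHL}. Let $\eta_s$ be the sum of $\abs{c_{jk}}$ over $j<k$, omitting the $s$ largest terms. Let $\tilde s=s\norm{\boldsymbol\gamma}_\infty^2/\norm{\boldsymbol\gamma}_2^2\le s$.

\begin{theorem}\label{thm:two}
With two settings and $O(\delta^{-2}[1+\tilde s\ln(1+n/\tilde s)])$ samples, one obtains for every $C\succeq0$ with $c_j\le\gamma_j$ the bound on $\mathbf g$ in Theorem~\ref{thm:upper}, together with
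\[
\EE\norm{\widehat C'-C'}_F^2\lesssim\delta^2\max(\norm{\boldsymbol\gamma}_2,\norm C_F)^2+\eta_s^2/s .
\]
\end{theorem}

\begin{proof}
The rounding of $\boldsymbol\gamma$ changes $\tilde s$ by a constant factor, and afterwards $\tilde s=s\gamma_1^2$. Take $N_0=\lceil\delta^{-2}\rceil$. For every $\tau$,
\[
\sum_{j<k}\min(c_{jk}^2,\tau^2)\le s\tau^2+\tau\eta_s\le2s\tau^2+\eta_s^2/s .
\]
If $\tilde s<\delta^2$, return $\widehat C'=0$ and apply this inequality with $\tau=\gamma_1$.

Otherwise use one layer containing all rows, with $a=r=n$. Then $u=0$ and $\omega_1=\gamma_1$. If $\tilde s\ge n$, take $\tau=0$, $q=3$ and $G=\lceil n/\delta^2\rceil$. If $\tilde s<n$, take $G=\lceil\tilde s/\delta^2\rceil$, $\tau^2=48\gamma_1^2/G$, and the least odd $q\ge3+\log_2(n/\tilde s)$. In both cases \eqref{eq:layer} gives the claim.
\end{proof}

For example, if the single-qubit rates are all comparable, then $\tilde s\sim s/n$. A device with $s=O(n)$ correlated pairs then needs only $O(\log(n)/\delta^2)$ samples.

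\section{Performance Limits}

We now show that the bound of Theorem~\ref{thm:upper} cannot be improved. We also consider protocols \emph{with quantum memory}. These apply arbitrary quantum operations between uses of the channel \eqref{eq:windows}, and each use counts as one sample.

\begin{theorem}\label{thm:lower}
There is a universal $\delta_0>0$ such that the following holds for all $n$, $s$ and $\delta\le\delta_0$. Suppose that a protocol uses at most $N$ samples, in the sense of Section~\ref{sec:model}, and achieves the first inequality in \eqref{eq:goal} with probability at least $2/3$ for every $s$-sparse $C$. Then $N\gtrsim\Psi$, even if the protocol is given $\diag(C)$ exactly.

With quantum memory, $N\gtrsim\min(s,d)/\delta^2$. This is again of order $\Psi$ whenever $s\ge\min\{n,\delta^{-4}\}$.
\end{theorem}

The next three subsections contain the proof.

\subsection{Detecting One Correlation}

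The following two-qubit estimate is proved in Appendix~\ref{app:two}. It holds uniformly in the evolution times.

\begin{lemma}\label{lem:two}
Let $\mathcal N_\kappa=\mathcal E_\Sigma$ with $\Sigma=\bigl(\begin{smallmatrix}\sigma_1&\kappa\\\kappa&\sigma_2\end{smallmatrix}\bigr)$. Suppose that $\kappa^2\le\sigma_1\sigma_2/16$ and $\abs\kappa\le\beta\sigma_1$, where $\beta\le1$.
\begin{enumerate}
\item[(a)] For any input state with ancilla and any measurement, the outcome distributions satisfy $\chi^2(p_\kappa\|p_0)\le8\beta^2$.
\item[(b)] The channels $\mathcal N_\kappa$ and $\mathcal N_0$ have Stinespring isometries with $V_0^\dagger V_\kappa=(1-\beta^2)I$.
\end{enumerate}
\end{lemma}

Take integers $1\le a\le b$ with $a+b\le n$. Put $x=a^{-1/2}$ and $y=b^{-1/2}$, and consider
\[
C(B)=\begin{pmatrix}xI_a&B\\B^T&yI_b\end{pmatrix}\oplus0,
\]
where $B$ has entries in $\{0,\pm\eta\}$. Call $B$ \emph{good} if $\norm B\le\sqrt{xy}/8$.

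Fix a good $B$ and a nonzero entry, joining fast qubit $j$ to slow qubit $k$. Let $B^-$ be $B$ with that entry set to zero. Then $\eta\le\sqrt{xy}/8$ and $\norm{B^-}\le\sqrt{xy}/4$. Hence
\[
C_{\rm rest}=C(B^-)-\tfrac x2\mathbf e_j\mathbf e_j^T-\tfrac y2\mathbf e_k\mathbf e_k^T\succeq0 .
\]
For any intervals, the channels of $C(B)$ and $C(B^-)$ factor as the channel of $C_{\rm rest}$ followed by $\mathcal N_\kappa$ or $\mathcal N_0$ on qubits $j,k$. The parameters are
\[
\sigma_1=2x\abs{I_j},\qquad\sigma_2=2y\abs{I_k},\qquad\abs\kappa=4\eta\abs{I_j\cap I_k}.
\]
Lemma~\ref{lem:two} applies with $\beta=2\eta\sqrt a\le1/4$.

Consider any event determined by the protocol's output. Let $w$ and $w^-$ be its probabilities under $C(B)$ and $C(B^-)$. Without quantum memory, part (a) applies to each sample conditionally on the earlier outcomes. So the likelihood ratio of the whole record has second moment at most $(1+8\beta^2)^N$ under $C(B^-)$. By the Cauchy--Schwarz inequality,
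\begin{equation}\label{eq:change}
w^2\le e^{8N\beta^2}w^- .
\end{equation}

With quantum memory, purify every operation of the protocol, including its choice of intervals. By part (b), each use of the channel multiplies the overlap of the two purified states by $1-\beta^2$. Hence
\begin{equation}\label{eq:changemem}
w-w^-\le\sqrt{1-(1-\beta^2)^{2N}}\le\beta\sqrt{2N}.
\end{equation}

\subsection{Recovering Many Correlations}

Choose an integer $p\le s$ such that $m:=ab/p\ge m_0:=64^2$, and set $\eta^2=32\delta^2/p$. Let $B$ have a uniformly random support $S$ of size $p$, with independent random signs.

An $a\times b$ matrix with $a\le b$, whose entries are independent, centered and bounded by $\eta$, has norm $O(\eta\sqrt b)$ with probability at least $3/4$ \cite[Thm.~4.4.5]{Vershynin}. We apply this conditionally on $S$. It shows that $B$ is good with probability at least $3/4$, provided that
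\begin{equation}\label{eq:good}
\delta^2m\sqrt{b/a}\le c_*
\end{equation}
for a universal constant $c_*>0$. Also, $\norm{C(B)}_F^2=2+64\delta^2\le4$ for $\delta\le1/6$.

Given the protocol's output, let $\widehat S$ be the set of positions in the block $B$ where the estimate exceeds $\eta/2$ in absolute value. Replace $\widehat S$ by the empty set if it has more than $2p$ elements. Each misclassified position contributes at least $\eta^2/4$ to the squared error. So when the protocol succeeds, at most $16\delta^2/\eta^2=p/2$ positions are misclassified, and $\abs{\widehat S\cap S}\ge p/2$.

Pick a position of $S$ uniformly at random, and use it to define $B^-$. Let $W$ be the probability that $B$ is good and that this position lies in $\widehat S$, when the protocol is run on $C(B)$. Define $W^-$ in the same way for a run on $C(B^-)$. Then
\[
W\ge\frac34\cdot\frac23\cdot\frac12=\frac14,\qquad W^-\le\frac{2p}{ab-p+1}\le\frac4m .
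\]
The second inequality holds because, given $B^-$, the chosen position is uniform among the $ab-p+1$ zeros of $B^-$.

Averaging \eqref{eq:change} and using Jensen's inequality gives $W^2\le e^{8N\beta^2}W^-$. Averaging \eqref{eq:changemem} gives $1/8\le\beta\sqrt{2N}$. Since $\beta^2=128a\delta^2/p$ and $\ln(m/64)\ge\frac12\ln m$, we conclude that
\begin{equation}\label{eq:lb}
N\gtrsim\frac{p\ln m}{a\delta^2}\quad\text{without memory},\qquad N\gtrsim\frac{p}{a\delta^2}\quad\text{with memory}.
\end{equation}

\subsection{Choosing the Hard Instance}

Let $K_2=\max\{m_0^2,(m_0/c_*)^2,c_*^{-4}\}$ and $\delta_0=\min\{1/24,\sqrt{c_*/m_0}\}$. There are three cases.

\emph{Case 1: $d>K_2s$.} Take $a=1$, $p=s$, $m=\lfloor\sqrt{d/s}\rfloor\ge m_0$ and $b=ms$. Then $a+b\le d\le n$. Since $\delta^2\sqrt s\le s/d$,
\[
\delta^2m\sqrt{b/a}=\delta^2\sqrt s\,m^{3/2}\le(s/d)^{1/4}\le c_* .
\]
So \eqref{eq:good} holds. As $\ln m\gtrsim\ln(1+d/s)$, Eq.~\eqref{eq:lb} gives both claims.

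\emph{Case 2: $m_0K_2\le d\le K_2s$.} Take
\[
b=m_0\Bigl\lfloor\frac{d}{m_0K_2}\Bigr\rfloor,\qquad a=\min\{b,\lceil s/d\rceil\},\qquad p=\frac{ab}{m_0}.
\]
Then $m=m_0$, $a+b\le n$, and $p\le(s+d)/(m_0K_2)\le s$. Moreover
\[
b/a\le\max\{1,d^2/(K_2s)\}\le\max\{1,\delta^{-4}/K_2\},
\]
which implies \eqref{eq:good}. Since $p/a\gtrsim d$, Eq.~\eqref{eq:lb} gives $N\gtrsim d/\delta^2\ge\Psi$ in both models.

\emph{Case 3: $d<m_0K_2$.} Here $\Psi\lesssim\delta^{-2}$. Take $a=b=1$ and $B=(\eta)$ with $\eta=3\delta$, which is good. The matrices $C(B)$ and $C(0)$ have Frobenius norm at most $2$, and they are at distance $3\sqrt2\,\delta>4\delta$. So no output is correct for both. The event of being correct for $C(B)$ has $w\ge2/3$ and $w^-\le1/3$. Each of \eqref{eq:change} and \eqref{eq:changemem} gives $N\gtrsim\delta^{-2}$.

This proves Theorem~\ref{thm:lower}.\qed

\section{Choosing the Evolution Times}\label{sec:times}

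\subsection{Calibration}

The procedure of Ref.~\cite{SHL} finds, for each qubit, a time $t$ with $1/2\le2c_jt\le2$. Then $\gamma_j=1/t$ satisfies \eqref{eq:cal}. All qubits can also be calibrated in parallel, as follows.

Suppose we know $\Lambda$ and $D\ge2$ such that $\Lambda/D\le\max_jc_j\le\Lambda$. Use the grid $\Lambda,\Lambda/2,\dots$, ending at the first value below $\Lambda/(D\sqrt n)$. A binary search on this grid takes $J=O(\log\log(nD))$ rounds.

To test a value $x$ on qubit $j$, use $t_j=1/(4x)$, so that $\EE X_j=e^{-c_j/(2x)}$. Accept $x$ if the empirical mean exceeds $(e^{-1/4}+e^{-1/2})/2$. Take $O(\log(nJ))$ samples per round. By Hoeffding's inequality, with probability at least $0.99$ every accepted value has $c_j\le x$ and every rejected value has $c_j\ge x/2$.

The search starts with $\Lambda$ regarded as accepted. It ends at an accepted value $\gamma_j$ such that either $\gamma_j/2$ was rejected or $\gamma_j$ is the last grid point. Thus
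\[
c_j\le\gamma_j\le\max\{4c_j,\ \Lambda/(D\sqrt n)\},
\]
which implies \eqref{eq:cal}. The total cost is $O(J\log(nJ))$ samples. With a common evolution time, one can scan the whole grid using $O(\log^2(nD))$ samples.

\subsection{A Common Evolution Time}

\begin{corollary}
Suppose that all qubits must evolve for the same time in each sample. Then Theorems~\ref{thm:upper} and~\ref{thm:two} remain true, with the numbers of samples and settings multiplied by $O(\log n)$. The factor is $O(1)$ if $\norm{\boldsymbol\gamma}_\infty\lesssim\norm{\boldsymbol\gamma}_2/\sqrt n$.
\end{corollary}

\begin{proof}
The stated factor bounds the number of distinct values of $\gamma_j$ after rounding. Repeat the diagonal experiment once for each value. In each layer, repeat step 2 once for each distinct value $\omega$ among the $\omega_j$ with $j\in R$, using the common time $1/(4\omega)$. Use those samples for the rows with $\omega_j=\omega$.

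Row $j$ involves only the qubits $k\ge j$, and for these the constant weights $\omega_k=\omega_j$ satisfy the hypotheses of Lemma~\ref{lem:row} and Eq.~\eqref{eq:inverr}. The derivation of \eqref{eq:layer} only adds the expected errors of the individual rows. It is therefore unchanged.
\end{proof}

\section{Outlook}

We have determined the worst-case sample complexity of learning sparse correlated dephasing, and shown that product states attain it. The rate reflects sparsity, which limits the number of unknowns, and also positivity, which limits how strongly fast and slow qubits can be correlated.

Several questions remain open. Our analysis assumes a real matrix $C$, no unknown Hamiltonian, and ideal preparation and measurement. It would be useful to extend it to the complex coefficients and the preparation and measurement errors discussed in Ref.~\cite{SHL}. We have counted samples, and the optimal total evolution time may behave differently. Finally, we do not know whether quantum memory can remove the logarithm in $\Psi$ when $s\ll d$, or whether a common evolution time really costs a factor $\log n$.

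\appendix

\section{Error Bound for a Single Row}\label{app:row}

Here we prove Lemma~\ref{lem:row}.

\subsection{Medians and Thresholds}

Consider $q\ge3$ independent variables with a common mean and variance at most $\sigma^2$. Let $\xi$ be their median minus that mean. If $\abs\xi>t$, then more than half of the variables deviate by more than $t$. Chebyshev's inequality and a union bound over subsets give $\Pr[\abs\xi>t]\le(2\sigma/t)^q$. Integrating this tail,
\begin{equation}\label{eq:mom}
\EE\xi^2\le12\sigma^2,\qquad\EE(\abs\xi-\tau)_+^2\le2\tau^2(2\sigma/\tau)^q\le32\cdot2^{-q}\sigma^2\quad\text{if }\tau\ge4\sigma .
\end{equation}

For any real numbers $h$, $f$ and $\xi$,
\begin{equation}\label{eq:soft}
\abs{S_\tau(h+f+\xi)-h}\le\min(\abs h,2\tau)+\abs f+(\abs\xi-\tau)_+ .
\end{equation}
This is immediate when $f=0$ and $\abs\xi\le\tau$. The general case follows because $S_\tau$ is $1$-Lipschitz.

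\subsection{Bias}

For $k>j$, the statistic $\omega_jY_j(\Pi Y)_k$ has mean $h_{jk}+f_k$. Here $f_k=0$ for $k\le r$, and $(f_k)_{k\in L}=-Q(h_{jk})_{k\in L}$. For $k\in L$ we have $c_k/\omega_k\le\sqrt{a/r}=\phi$. So \eqref{eq:lin} gives
\begin{equation}\label{eq:bias}
\norm{\mathbf f}_2\le\norm{Q\mathbf b_j}_2+\phi\norm{\mathbf b_j}_2 .
\end{equation}

\subsection{Variance}

Since $Y_j^2=1$, the statistic has second moment $\omega_j^2v_k$, where $v_k=\EE(\Pi Y)_k^2$. For $k\le r$ we have $v_k=1$. We claim that
\begin{equation}\label{eq:v}
\sum_{k>j}v_k\le3\min(n,r)F,\qquad\sum_{k>j:\,v_k>3}v_k\le12au^2 .
\end{equation}
Both claims are clear if $L$ is empty, so suppose it is not.

Let $\omega_*\ge a^{-1/2}$ be the common weight on $L$. Let $H$ be the symmetric matrix on $L$ with zero diagonal and off-diagonal entries $h_{kl}$. Then $\EE[Y_LY_L^T]=I+H/\omega_*$, so
\[
v_k=P_{kk}+(PHP)_{kk}/\omega_*\qquad(k\in L).
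\]
By \eqref{eq:lin} and $\lambda_k\ge1-\phi/2$, we have $\norm H_F\le F$ and $\norm{H-M'}_F\le\phi F$. Hence
\[
\sum_{k\in L}v_k\le r+\sqrt{ar}\,F\le2rF,
\]
which proves the first claim.

For the second claim, let $M^\sharp=M'+r^{-1/2}I\succeq M\succeq0$. Let $\widetilde M$ be the positive part of $\widehat M+r^{-1/2}I$. Projection onto the positive semidefinite cone does not increase Frobenius distances, so $T=M^\sharp-\widetilde M$ satisfies $\norm T_F\le\Delta$. Since $P$ commutes with $\widetilde M\succeq0$, we have $P\widetilde MP\preceq\widetilde M$. Therefore
\[
PHP\preceq PM^\sharp P+P(H-M')P\preceq M^\sharp+T_1,\qquad T_1=-T+P(T+H-M')P .
\]
Here $\norm{T_1}_F\le2\Delta+\phi F\le2u$, and the diagonal entries of $M^\sharp$ equal $r^{-1/2}$. It follows that
\[
v_k\le2+w_k,\qquad w_k:=\sqrt a\,\abs{(T_1)_{kk}},\qquad\sum_kw_k^2\le4au^2 .
\]
If $v_k>3$, then $w_k>1$ and $v_k\le3w_k^2$. This proves the second claim.

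\subsection{Combining the Bounds}

Write $z_{jk}=h_{jk}+f_k+\xi_k$. Then \eqref{eq:mom} applies to $\xi_k$ with $\sigma^2=\omega_j^2v_k/G$. By \eqref{eq:soft} and $\abs{h_{jk}}\le\abs{c_{jk}}$,
\[
\EE\sum_{k>j}(\hat h_{jk}-h_{jk})^2\lesssim\sum_{k>j}\min(c_{jk}^2,\tau^2)+\norm{\mathbf f}_2^2+\sum_{k>j}\EE(\abs{\xi_k}-\tau)_+^2 .
\]
The second term is bounded by \eqref{eq:bias}. The first inequalities in \eqref{eq:mom} and \eqref{eq:v} bound the last sum by $36\omega_j^2\min(n,r)F/G$. This proves the lemma with $\vartheta=1$.

If $\tau^2\ge48\omega_j^2/G$, then $\tau\ge4\sigma$ for every $k$ with $v_k\le3$. We use the second inequality in \eqref{eq:mom} for these $k$, and the first for the others. By \eqref{eq:v}, the last sum is then at most
\[
\frac{\omega_j^2}{G}\bigl[96\cdot2^{-q}\min(n,r)F+144au^2\bigr].
\]
This completes the proof.\qed

\section{Distinguishability of Two-Qubit Channels}\label{app:two}

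Here we prove Lemma~\ref{lem:two}. If $\kappa=0$, part (a) is trivial, and part (b) follows from the padding step at the end of this appendix. So assume $\kappa\ne0$, which forces $\sigma_1,\sigma_2>0$.

\subsection{A Single Measurement}

We may take the input $\ket\psi$ to be pure. We may also take the measurement $\{O_o\}$ to have finitely many outcomes, since $\chi^2$ is a supremum over finite partitions. Expand
\[
U_\theta=\sum_{x\in\{0,1\}^2}(-i)^{x_1+x_2}u_xZ_1^{x_1}Z_2^{x_2},
\]
where $u_x$ is the product over $i$ of $\cos(\theta_i/2)$ if $x_i=0$ and $\sin(\theta_i/2)$ if $x_i=1$. Let
\[
A_x(o)=(-i)^{x_1+x_2}O_o^{1/2}Z_1^{x_1}Z_2^{x_2}\ket\psi,\qquad\alpha_x(o)=\norm{A_x(o)}_2 .
\]
Then $\sum_o\alpha_x(o)^2=1$, and $p_\kappa(o)=\sum_{x,x'}\EE[u_xu_{x'}]\langle A_x(o),A_{x'}(o)\rangle$.

Put $\lambda_i=e^{-\sigma_i/2}$. By the symmetry $\theta\to-\theta$, the moment $\EE[u_xu_{x'}]$ vanishes when $x$ and $x'$ have different parity. The other moments are
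\[
\EE[u_{00}u_{11}]=\EE[u_{10}u_{01}]=\mu,\qquad\EE u_x^2=\pi_x+(-1)^{x_1+x_2}\nu,
\]
where
\[
\mu=\tfrac14\lambda_1\lambda_2\sinh\kappa,\qquad\nu=\tfrac14\lambda_1\lambda_2(\cosh\kappa-1),\qquad\pi_x=\tfrac14\prod_{i=1}^2\bigl(1+(-1)^{x_i}\lambda_i\bigr).
\]
Thus $p_0=\sum_x\pi_x\alpha_x^2$ and $\abs{p_\kappa-p_0}\le\sum_x\alpha_xf_x$, with
\[
f_{00}=2\abs\mu\alpha_{11}+\nu\alpha_{00},\quad f_{10}=2\abs\mu\alpha_{01}+\nu\alpha_{10},\quad f_{01}=\nu\alpha_{01},\quad f_{11}=\nu\alpha_{11}.
\]
The Cauchy--Schwarz inequality gives $(p_\kappa-p_0)^2/p_0\le\sum_xf_x^2/\pi_x$. Summing over outcomes,
\[
\chi^2(p_\kappa\|p_0)\le8\mu^2\Bigl(\frac1{\pi_{00}}+\frac1{\pi_{10}}\Bigr)+2\nu^2\sum_x\frac1{\pi_x}
\le\frac{4e^{-\sigma_2}\sinh^2\kappa}{e^{\sigma_1}-1}+\frac{2(\cosh\kappa-1)^2}{(e^{\sigma_1}-1)(e^{\sigma_2}-1)} .
\]
We now use four elementary bounds:
\[
e^\sigma-1\ge\sigma e^{\sigma/2},\qquad\abs{\sinh\kappa}\le\abs\kappa e^{\abs\kappa},\qquad\cosh\kappa-1\le\tfrac12\kappa^2e^{\abs\kappa},\qquad2\abs\kappa\le\tfrac14(\sigma_1+\sigma_2).
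\]
They give
\[
\chi^2(p_\kappa\|p_0)\le\Bigl(\frac{4\kappa^2}{\sigma_1}+\frac{\kappa^4}{2\sigma_1\sigma_2}\Bigr)e^{-\sigma_1/4}\le5\beta^2\sigma_1e^{-\sigma_1/4}\le8\beta^2 .
\]
This proves part (a).

\subsection{Quantum Memory}

We follow the channel-dilation method of Refs.~\cite{FI,DKG}. Dilations with a scalar overlap are used for a different family of Lindbladians in Ref.~\cite{ChenYu}.

Write $\Sigma=\diag(\sigma_1/2,0)+\Sigma'$, and note that $\Sigma'\succeq0$. The channel of the first summand is the identity with probability $w=e^{-\sigma_1/4}$, and complete dephasing of qubit 1 otherwise. After complete dephasing of qubit 1, the action of $\mathcal E_{\Sigma'}$ does not depend on $\kappa$. Hence
\[
\mathcal N_\kappa=w\,\mathcal E_{\Sigma'}+(1-w)\mathcal D,
\]
where the channel $\mathcal D$ is independent of $\kappa$.

Let $\xi_1,\xi_2$ be independent standard Gaussian variables, and put $z=\kappa\sqrt{2/\sigma_1}$. The phases
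\[
\theta_1=\sqrt{\sigma_1/2}\,\xi_1,\qquad\theta_2=z\xi_1+\sqrt{\sigma_2-z^2}\,\xi_2
\]
have covariance $\Sigma'$. So $\mathcal E_{\Sigma'}$ has an isometry $V'_\kappa$ that sends $\ket\psi$ to the vector-valued function $\xi\mapsto U_{\theta(\xi)}\ket\psi$, in the $L^2$ space of the Gaussian measure.

Only $\theta_2$ depends on $\kappa$. Its change from $\kappa=0$ is a centered Gaussian variable with variance
\[
v=z^2+\bigl(\sqrt{\sigma_2}-\sqrt{\sigma_2-z^2}\bigr)^2\le2z^2 .
\]
Therefore $V_0'^\dagger V'_\kappa=e^{-v/8}I$, and $e^{-v/8}\ge1-\kappa^2/(2\sigma_1)$.

Combine $V'_\kappa$ with a fixed isometry for $\mathcal D$, using amplitudes $\sqrt w$ and $\sqrt{1-w}$ on orthogonal sectors of the environment. The resulting isometries for $\mathcal N_0$ and $\mathcal N_\kappa$ have overlap $fI$, where
\[
f\ge1-\tfrac12\beta^2\sigma_1e^{-\sigma_1/4}\ge1-\beta^2 .
\]
Finally, pad the environment with one qubit whose two states have inner product $(1-\beta^2)/f$. This makes the overlap exactly $(1-\beta^2)I$, and proves part (b).\qed

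\begin{thebibliography}{99}

\bibitem{SHL} A. Seif, M. Hafezi and Y.-K. Liu, \emph{Compressed sensing measurement of long-range correlated noise}, arXiv:2105.12589 (2021).

\bibitem{Arad} I. Arad, Z. Chen, N. Guo, P. Rebentrost and Z. Yu, \emph{Near-optimal learning of local Lindbladians}, arXiv:2606.20535 (2026).

\bibitem{LTW} L. Lewis, E. Tang and J. Wright, \emph{Learning the structure of open quantum systems}, arXiv:2606.30358 (2026).

\bibitem{Mobus} T. M\"obus, T. Bergamaschi, D. Stilck Fran\c ca and C. Rouz\'e, \emph{Robust structure learning of $k$-local Lindbladians}, arXiv:2606.23652 (2026).

\bibitem{ChenYu} Z. Chen and Z. Yu, \emph{Learning arbitrary Lindbladians from time evolution}, arXiv:2607.28610 (2026).

\bibitem{Ivashkov} P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu and S. F. Yelin, \emph{Ansatz-free learning of Lindbladian dynamics in situ}, arXiv:2603.05492 (2026).

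\bibitem{Szankowski} P. Sza\'nkowski, M. Trippenbach and \L. Cywi\'nski, \emph{Spectroscopy of cross-correlations of environmental noises with two qubits}, arXiv:1507.03897 (2015).

\bibitem{Rovny} J. Rovny et al., \emph{Nanoscale covariance magnetometry with diamond quantum sensors}, Science \textbf{378}, 1301 (2022).

\bibitem{Gulacsi} B. Gul\'acsi, J. Kattem\"olle and G. Burkard, \emph{Revealing correlated noise with single-qubit operations}, arXiv:2502.09706 (2025).

\bibitem{Rojas} J. S. Rojas-Arias, P. Stano, Y.-H. Wu, L. C. Camenzind, S. Tarucha and D. Loss, \emph{Noise cross-correlations from single-shot measurements}, arXiv:2509.22073 (2025).

\bibitem{DJ} D. L. Donoho and I. M. Johnstone, \emph{Ideal spatial adaptation by wavelet shrinkage}, Biometrika \textbf{81}, 425 (1994).

\bibitem{BL} P. J. Bickel and E. Levina, \emph{Covariance regularization by thresholding}, Ann. Statist. \textbf{36}, 2577 (2008).

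\bibitem{CaiLiu} T. T. Cai and W. Liu, \emph{Adaptive thresholding for sparse covariance matrix estimation}, arXiv:1102.2237 (2011).

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization} (Wiley, 1983).

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009).

\bibitem{Wang} Y.-X. Wang, J. Bringewatt, A. Seif, A. J. Brady, C. Oh and A. V. Gorshkov, \emph{Exponential entanglement advantage in sensing correlated noise}, arXiv:2410.05878 (2024).

\bibitem{Brady} A. J. Brady, Y.-X. Wang, L. P. Garc\'ia-Pintos and A. V. Gorshkov, \emph{Precision limits of multiparameter Markovian-noise metrology}, arXiv:2604.14298 (2026).

\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices} (Princeton University Press, 2007).

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, 1st ed. (Cambridge University Press, 2018).

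\bibitem{FI} A. Fujiwara and H. Imai, \emph{A fibre bundle over manifolds of quantum channels and its application to quantum statistics}, J. Phys. A \textbf{41}, 255304 (2008).

\bibitem{DKG} R. Demkowicz-Dobrza\'nski, J. Ko\l ody\'nski and M. Gu\c t\u a, \emph{The elusive Heisenberg limit in quantum-enhanced metrology}, Nat. Commun. \textbf{3}, 1063 (2012).

\end{thebibliography}

\end{document}
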